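# Learning Strictly Deterministic Automata with Logarithmically Many Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yokomori's algorithm learns a strictly deterministic automaton (SDA) with $O(m\ell)$ errors of prediction, where $m$ is the alphabet size and $\ell$ is the length of the longest example. It never conjectures a language larger than the target. We ask how many errors a polynomial-time learner can save if it may overgeneralize and is corrected when it does. The saving is exponential in the dependence on $\ell$: SDAs are learnable with $m^{O(1)}\log\ell$ equivalence queries, in time polynomial jointly in $m$ and $\ell$. Every conjecture is an SDA, and no membership queries are used. Any learner needs $(m-1)\lfloor\log\ell\rfloor$ queries, and one that never overgeneralizes needs $(m-1)\ell$. The proof rests on a theorem about words. From any word one can compute polynomially many sets of positions such that, in every factorization over a code of $m$ words with distinct first letters, the positions that are not cuts form a union of $m^{O(1)}$ of these sets. We also show that SDAs of size $n$ are predictable in polynomial time with $m^{O(1)}\log n$ errors, however long the examples are. This last bound is impossible when the conjectures must be SDAs.

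**Keywords:** strictly deterministic automata, equivalence queries, mistake bounds, marked codes

## 1. Introduction

An SDA is a finite automaton whose edges carry words, no two of which begin with the same letter. Extending Tanida and Yokomori (1992), Yokomori (1995) showed that SDAs are learnable from positive data in polynomial time with $O(m\ell)$ implicit errors of prediction. He stressed that his algorithm remains polynomial when the alphabet grows. It always conjectures the least SDA language containing the data, so it may shorten a label by only one letter per error.

A label is determined by the place where it ends, which suggests finding it by binary search. This requires conjectures that may be too large, and negative examples to refute them. We therefore ask whether a polynomial-time learner with such examples can replace $\ell$ by $\log\ell$.

There are two obstacles. First, a negative example does not say which label was cut wrongly. This is the credit assignment problem that Chen and Maass (1994) solved for rectangles. Second, the $m$ searches are not independent. The end of one label decides which label is read next, so a cut may depend on the lengths of all the labels, and the dependence is not monotone.

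In this paper we overcome both obstacles and obtain $m^{O(1)}\log\ell$ errors (Theorem 16). We know of no earlier bound sublinear in $\ell$ for this problem. General results bound the number of proper equivalence queries without regard to running time (Balcázar et al., 2002; Hanneke, Livni, & Moran, 2021). One may also vote over the possible vectors of label lengths, but there are about $\ell^m$ of them. Our main task is to replace these vectors by a family of attributes whose size is a polynomial of fixed degree (Theorem 2).

Several tools are borrowed. The weight updates are those of Winnow (Littlestone, 1988), which Maass and Warmuth (1998) applied to rectangles. Blaming every guess that might have caused an error follows Chen and Maass. That two disagreeing marked parsings have a forced continuation underlies the work of Halava, Hirvensalo and de Wolf (2001). Counting parsings at a critical point is classical (Lothaire, 1983, Chapter 8).

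Section 2 gives the definitions, the lower bounds and the theorem on words. Section 3 presents and analyses the learning algorithm.

## 2. Definitions

### 2.1. Basic Definitions and Notations

Let $\Sigma$ be an ordered alphabet of $m$ letters, and let $\lambda$ be the empty word. Logarithms have base 2, and all constants hidden in $O(\cdot)$ are absolute.

Two words are *prefix-comparable* if one is a prefix of the other; *suffix-comparable* is defined likewise. We write $\mathrm{per}(x)$ for the least period of $x$, and $\rho^\omega$ for $\rho\rho\cdots$. A nonempty word is *primitive* if it is not a power of a shorter word. It is *unbordered* if no nonempty proper prefix is also a suffix. For nonempty $\rho$, let $e_\rho(x)$ be the largest $e$ such that $x$ ends with $\rho^e$. The *local period* of $(u,v)$ is the least length of a nonempty word that is suffix-comparable with $u$ and prefix-comparable with $v$.

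We use three standard facts (Lothaire, 1983).

- **Fine and Wilf's theorem.** A word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$.
- **Lyndon conjugates.** The lexicographically least conjugate of a primitive word is unbordered.
- **The critical factorization theorem.** Every word $A$ with $|A|\ge2$ can be written $A=uv$, with $u,v\neq\lambda$ and $|v|\le\mathrm{per}(A)$, so that the local period of $(u,v)$ is $\mathrm{per}(A)$.

### 2.2. Strictly Deterministic Automata and Marked Codes

**Definition 1** A *marked code* is a set of nonempty words with distinct first letters. An *SDA* $M$ is a finite directed graph with an initial state and a set of final states, whose edges are labeled bijectively by the words of a marked code $U$. Its language $L(M)$ consists of the words spelled by paths from the initial state to a final state. Its *size* is $n=\sum_{u\in U}(|u|+1)$.

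For a finite set of words $S$, one can compute in polynomial time a marked code $\mathrm{cl}(S)$ such that

- $S\subseteq\mathrm{cl}(S)^*$, and
- $\mathrm{cl}(S)\subseteq V^*$ for every marked code $V$ with $S\subseteq V^*$.

This is the procedure UPDATE of Yokomori (1995, Lemmas 6 and 7). The words of $\mathrm{cl}(S)$ are factors of words of $S$.

***Example 1*** The codes $\{ab,bc,c\}$ and $\{a,bc,c\}$ both parse $\{abc,bc,c\}$. The second comes from the first by shortening a label, yet only the first parses $ab$. □

### 2.3. Learning with Counterexamples — Lower Bounds

**Definition 2** In an *equivalence query* (Angluin, 1988), the learner proposes a language. It is told that the proposal equals the target, or receives a counterexample, which is *positive* if it lies in the target and *negative* otherwise. The learner is *proper* if it proposes only SDAs. It obeys the *subset requirement* if it proposes only subsets of the target. We let $\ell\ge2$ bound the lengths of the counterexamples received so far.

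THEOREM 1

1. *Under the subset requirement, $(m-1)\ell$ queries are necessary in the worst case.*
2. *Every learner needs $(m-1)\lfloor\log\ell\rfloor$ queries on some target of size at most $m(\ell+1)$.*
3. *If counterexamples may be arbitrarily long, a proper learner needs $\Omega(n/\log n)$ queries on targets of size at most $n$, even for $m=1$.*

**Proof:** Let $\Sigma=\{a_1,\dots,a_{m-1},b\}$ and
$$L_\kappa=\{a_1b^{\kappa_1},\dots,a_{m-1}b^{\kappa_{m-1}},b\}^*.$$
Then $a_ib^j\in L_\kappa$ if and only if $j\ge\kappa_i$.

For (1), begin with every $\kappa_i=\ell$. The proposal must be contained in the current $L_\kappa$, which could be the target. Decrease some positive $\kappa_i$ by one and return $a_ib^{\kappa_i}$. This can be done $(m-1)\ell$ times.

For (2), keep an interval of possible values for each $\kappa_i$, initially $[0,2^{\lfloor\log\ell\rfloor}-1]$. Return a word $a_ib^j$ that splits one interval evenly, and keep the half on which the proposal is wrong.

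For (3), keep a set of primes $p<n$ for which $(a^p)^*$ is a possible target, and let $\Pi$ be their product. If the proposal omits $a^\Pi$ or $a^{2\Pi}$, return that word. Otherwise, since a unary SDA has at most one edge, the proposal is $(a^j)^*$ with $j\mid\Pi$. If $j=1$, return $a$. If $j>1$, choose a prime $p\mid j$ and return the positive counterexample $a^{\Pi/p}$. Each answer removes at most one prime, and we can continue while two remain. ■

### 2.4. A Covering Theorem for Marked Factorizations

THEOREM 2 *From a word $w$ one can compute, in time polynomial in $|w|$, a nonempty family $\mathcal F(w)$ of sets of prefixes of $w$ with the following property. If $U$ is any marked code with at most $m$ words and $w\in U^*$, then the prefixes of $w$ outside $U^*$ form the union of $O(m^{20})$ members of $\mathcal F(w)$.*

The family does not depend on $U$, and the number of members used does not depend on $|w|$. The proof occupies the rest of this section.

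Fix $w$ and $U$, and assume $\nu=|w|\ge2$, the other case being trivial. We call the words of $U$ *labels*. We discard those not used in factorizing $w$, so every label is a factor of $w$. A *block* is an occurrence of a label in this factorization, and a *cut* is a prefix of $w$ in $U^*$.

A prefix fails to be a cut exactly when it ends strictly inside a block. We shall therefore distinguish the blocks from those occurrences of labels that straddle a cut, by examining the text to their left.

**(1) Residues**

A *residue* is a proper prefix of a label, possibly $\lambda$. A residue $q\ne\lambda$ begins exactly one label, which we write $q\bar q$. A word *has residue* $q$ if it lies in $U^*q$, and this $q$ is unique. Let $q\cdot z$ be the residue of $qz$, if it has one. We extend this action to pairs coordinatewise.

If $q\neq\lambda$ and $q\cdot z$ is defined, then either $\bar q$ is a prefix of $z$, or $q\cdot z=qz$.

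Only one letter can be read from a nonempty residue. Hence at most one letter can be read from a pair of distinct residues. Such a pair is *cyclic* if some nonempty word fixes it. The words that fix it are then the powers of one word, whose primitive root we call the *root* of the pair.

LEMMA 3 *Let $p,p',q,q'$ be residues with $q\ne q'$, and consider the equation $(p,p')\cdot z=(q,q')$.*

1. *If $z$ is a solution and $(p,p')$ is cyclic with root $\rho$, then $z$ is a prefix of $\rho^\omega$. Moreover, $(q,q')$ is cyclic, and its root $\tilde\rho$ satisfies $\rho z=z\tilde\rho$.*
2. *If $(q,q')$ is not cyclic, there is at most one solution. If it is cyclic, at most three solutions do not end with the cube of its root.*

**Proof:** The two residues stay distinct along a solution, so each letter is forced. In (1), $z$ therefore follows the cycle, and we rotate the word of the cycle to get the new root. In (2), any two solutions are prefix-comparable. The solutions are thus the shortest one followed by the words that fix $(q,q')$. ■

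**(2) Points with few possible residues**

Call a residue $p$ *compatible* with $(u,v)$ if $p=\lambda$, or if $p$ is suffix-comparable with $u$ and $\bar p$ is prefix-comparable with $v$. Whenever $xuv$ has a residue, the residue of $xu$ is compatible with $(u,v)$.

Suppose $p$ and $pd$ are distinct nonempty compatible residues. Then $d$ is suffix-comparable with $u$ and prefix-comparable with $v$. This proves:

> $(*)$ Distinct nonempty compatible residues of one label differ in length by at least the local period of $(u,v)$.

LEMMA 4 *Let $A=uv$ be a label, factorized as in the critical factorization theorem, and let $\pi=\mathrm{per}(A)$. Let $R_A$ consist of $\lambda$ and the nonempty residues $p$ compatible with $(u,v)$ that satisfy $|p|<3\pi$ or $|\bar p|\le\pi$. Then $|R_A|\le4m+1$. Further, at most $4m+1$ words $s$ with $|s|<3\pi$ have the form $s=r'\cdot A$ for a residue $r'$.*

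**Proof:** By $(*)$, each label contributes at most $3+1$ residues to $R_A$. If $s=r'\cdot A$, put $p=r'\cdot u$, so that $s=p\cdot v$. Either $p=\lambda$, or $\bar p$ is a prefix of $v$, or $s=pv$. In each case $p\in R_A$, and $p$ determines $s$. ■

We need a similar point near the start of a periodic stretch. Write a primitive word as $\rho=\alpha\beta$, where $\beta\ne\lambda$ and $\theta=\beta\alpha$ is its least conjugate. If $x=x'\rho^e$ with $e=e_\rho(x)\ge3$, put
$$\mathrm{stem}_\rho(x)=x'\rho\alpha,\qquad\text{so that}\qquad x=\mathrm{stem}_\rho(x)\,\beta\rho^{e-2}.$$
The stem ends with $\theta$ but not with $\theta^3$. The word $\beta\rho^{e-2}$ begins with $\theta$ and is a prefix of $\theta^\omega$.

LEMMA 5 *For each primitive $\rho$ there is a set $P_\rho$ of at most $4m+1$ residues with the following property. Let $x$ have residue $q$, let $e_\rho(x)\ge3$, and let $p$ be the residue of $\mathrm{stem}_\rho(x)$. Then either $p\in P_\rho$, or $p=\mathrm{stem}_\rho(q)$ and $q$ is not a suffix of a power of $\rho$.*

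**Proof:** Let $\pi=|\rho|$. Put into $P_\rho$ all residues shorter than $3\pi$ that are compatible with $(\theta,\theta)$. As $\theta$ is unbordered, this pair has local period $\pi$. By $(*)$ there are at most $3m+1$ such residues.

Add every residue $p=p'\rho\alpha$ such that $p'$ does not end with $\rho$ and $\bar p$ is a prefix of $\theta^\omega$. Each label has at most one of these. Indeed, if $p$ and $pd$ were two, then $\theta d$ would be a prefix of $\theta^\omega$ ending with $\theta$. This forces $d=\theta^j$ with $j\ge1$, so $pd=(p'\rho^j)\rho\alpha$, a contradiction.

Now let $x=\mathrm{stem}_\rho(x)z$ be as in the statement. If $|p|<3\pi$, then $p\in P_\rho$. Otherwise $p=p'\rho\alpha$, where $|p'|>\pi$ and $p'$ does not end with $\rho$. If $\bar p$ is a prefix of $z$, again $p\in P_\rho$. If not, then $q=pz=p'\rho^{e_\rho(x)}$, which gives the second alternative. ■

Define
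$$D_\rho(p,q)=\{e\ge3: p\cdot\beta\rho^{e-2}=q\},\qquad E(\rho)=\{e_\rho(x):x\in U^*\}.$$
Since $\rho$ acts on residues as a partial function, $D_\rho(p,q)$ is empty, a singleton or an arithmetic progression. Call $\rho$ *recurrent* if some positive power of it lies in $U^*$.

LEMMA 6 *Let $\rho$ be a primitive prefix of a label $B$. Every interval of diameter at most $|B|/|\rho|$ contains $O(m)$ elements of $E(\rho)$. If $\rho$ is not recurrent, then $|E(\rho)|=O(m)$.*

**Proof:** By Lemma 5,
$$E(\rho)\subseteq\{0,1,2\}\cup\bigcup_{p\in P_\rho}D_\rho(p,\lambda).$$
If $e<e'$ lie in the same $D_\rho(p,\lambda)$, then $\rho^{e'-e}\in U^*$. So $\rho$ is recurrent. The first label of $\rho^{e'-e}$ must be $B$, whence $e'-e\ge|B|/|\rho|$. ■

**(3) Tests and packets**

A word $c$, used as a *test*, *separates* two prefixes of $w$ if it is a suffix of exactly one of them. A set of tests separates them if one of its members does. Tests that are not factors of $w$ separate nothing and may be omitted.

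The number of tests that we need may grow with $\nu$. We group them into packets so that the number of packets does not.

An *overlap* of words $(A,B)$ is a nonempty word $s$ that is a proper suffix of $A$ and a proper prefix of $B$. Write $A=rs$, let $\rho$ be the prefix of $s$ of length $\mathrm{per}(s)$, and let $e=e_\rho(r)$. The *three tests of* $s$ are $r$, $\rho^e$ and $\rho^{e+1}$.

**Definition 3** A *packet* is either a singleton containing a factor of $w$, or a set
$$\{cz: c\text{ is one of the three tests of some } s\in\mathcal S\}.$$
Here $A,B,z$ are factors of $w$, with $z=\lambda$ allowed, and $\mathcal S$ is a set of overlaps of $(A,B)$ with distinct least periods.

Appending a fixed word to all tests of a packet gives a packet, or a set containing no factor of $w$.

LEMMA 7 *Every packet has $O(\log\nu)$ tests, and all packets can be listed in time polynomial in $\nu$.*

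**Proof:** List the overlaps $s_1,s_2,\dots$ of $(A,B)$ by increasing length, and put $s_0=\lambda$. The longest proper prefix of $s_j$ that is also a suffix is $s_{j-1}$. Hence $\mathrm{per}(s_j)=|s_j|-|s_{j-1}|$, and this number is nondecreasing in $j$. In particular, the overlaps with least period $\pi$ have lengths in a progression of difference $\pi$.

Let $\pi_1<\dots<\pi_h$ be the least periods that occur. Suppose $n_i$ overlaps have least period $\pi_i$, the longest having length $L_i$. Then $L_{i+1}=L_i+n_{i+1}\pi_{i+1}$.

We claim that $\pi_{i+1}>L_i/2$. Otherwise Fine and Wilf's theorem, applied to the overlap of length $L_i$, gives $\pi_i\mid\pi_{i+1}$. The next overlap would then have period $\pi_i$, a contradiction.

It follows that $1+n_{i+1}\le(1+n_{i+1}/2)^2\le(L_{i+1}/L_i)^2$. Also $1+n_1\le2L_1$. The number of choices of $\mathcal S$ is therefore $\prod_i(1+n_i)\le2\nu^2$, and $h\le\log(2\nu^2)$. ■

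Sort the prefixes of $w$ by the lexicographic order of their reversals. Those ending with a given test form an interval. The boundaries of the intervals of a set of tests divide the list into *segments*, and no two prefixes in one segment are separated.

A *basic set* is any union of segments determined by two packets. Two packets give $O(\log\nu)$ segments, so all basic sets can be listed in polynomial time.

LEMMA 8 *Let $X,Y$ be sets of prefixes of $w$. If a union of $g\ge1$ packets separates every member of $X$ from every member of $Y$, then $X$ is covered by at most $g^2$ basic sets disjoint from $Y$.*

**Proof:** Consider the segments determined by all $g$ packets. Those that meet $X$ miss $Y$. Assign each to a pair of packets supplying its two boundaries, where any packet supplies an end of the list. It is also a segment for that pair. Take the union of the segments assigned to each pair. ■

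**(4) Separating two residues**

The next lemma allows us to follow two parsings one step to the left.

LEMMA 9 *For labels $A,B$ there are a union $C(A,B)$ of $O(m^2)$ packets and a set $G(A,B)$ of $O(m^2)$ overlaps with the following property. Let $A=rs$, where $s$ is an overlap of $(A,B)$. Let $x,y$ be prefixes of $w$ with residues $\lambda,r$, respectively, that are not separated by $C(A,B)$. Then one of the following holds:*

1. *$r$ is a suffix of $x$, and either $|s|<3\,\mathrm{per}(A)$ or $s\in G(A,B)$;*
2. *$(\lambda,r)$ is cyclic with a root $\rho$ such that $|s|\ge3|\rho|$.*

**Proof:** We treat together the overlaps with a given least period $\pi$. Let $\rho$ be the prefix of $B$ of length $\pi$, which is primitive.

For an interval of integers $I$ of diameter at most $|B|/\pi$, let $I^\circ$ consist of its endpoints and $I\cap E(\rho)$. By Lemma 6, $|I^\circ|=O(m)$. We use the following observation.

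> $(**)$ If $e_\rho(y)\in I$ and the tests $\rho^e,\rho^{e+1}$ $(e\in I^\circ)$ do not separate $x,y$, then $e_\rho(x)=e_\rho(y)\in I^\circ$.

Indeed, the tests at the endpoints put $e_\rho(x)$ in $I$, hence in $I^\circ$. The tests at this value then give equality.

*Case 1: $|s|<3\pi$.* There are at most two such overlaps for each $\pi$. Include their tests. Since $y$ ends with $r$, so does $x$. As $\pi\le\mathrm{per}(A)$, conclusion (1) holds.

*Case 2: $|s|\ge3\pi$, and $\pi$ is not a period of $A$.* Here $|s|<3\,\mathrm{per}(A)$, since otherwise Fine and Wilf's theorem would give $\pi\mid\mathrm{per}(A)$ and make $\pi$ a period of $A$. Also $r$ is not a suffix of a power of $\rho$, so $e_\rho(y)=e_\rho(r)$.

Passing to the next shorter overlap of this kind replaces $r$ by $r\rho$. The values $e_\rho(r)$ are thus distinct and form an interval $I$ of diameter at most $|B|/\pi$. Include the tests of the $O(m)$ overlaps with $e_\rho(r)\in I^\circ$. By $(**)$, the given $s$ is among them. So $r$ is a test, and (1) holds.

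Cases 1 and 2 select $O(m)$ overlaps for each period. All their tests therefore fit into $O(m)$ packets.

*Case 3: $|s|\ge3\pi$, and $\pi$ is a period of $A$.* Then $\pi=\mathrm{per}(A)$, so only one period is involved, and we can afford singleton packets. Let $\rho'$ be the prefix of $A$ of length $\pi$. It is primitive, and $\rho'r=r\rho$.

If $\rho$ and $\rho'$ are both recurrent, choose $i\ge1$ with $\rho^i,\rho'^i\in U^*$. Then $\rho^i$ fixes $(\lambda,r)$, and (2) holds.

Otherwise write $y=y_0r$ with $y_0\in U^*$. Put
$$e=e_\rho(y),\qquad e'=e_{\rho'}(y_0)\in E(\rho'),\qquad j=\lfloor|r|/\pi\rfloor.$$
The relation $\rho'r=r\rho$ gives $e-e'\in\{j,j+1\}$. Distinct overlaps of this case have distinct $j$. The values $j$ and $j+1$ together fill an interval $J$ of diameter at most $\min(|A|,|B|)/\pi$.

If $\rho$ is not recurrent, include the tests $\rho^i,\rho^{i+1}$ for all $i\in E(\rho)$. If $\rho'$ is not recurrent, include the tests of $(**)$ for the $O(m)$ intervals $i+J$ with $i\in E(\rho')$. Either way, $O(m^2)$ tests ensure that $e=e_\rho(x)\in E(\rho)$.

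By Lemma 6, only $O(m^2)$ pairs $(e,e')\in E(\rho)\times E(\rho')$ satisfy $e-e'\in J$: one coordinate has $O(m)$ values, and each leaves $O(m)$ values for the other. Each pair allows at most two overlaps. Let these overlaps form $G(A,B)$, and include their words $r$ as tests. Then (1) holds. ■

LEMMA 10 *For distinct residues $q,q'$ there is a union of $O(m^7)$ packets that separates any prefixes $x,y$ of $w$ with residues $q,q'$, unless $(q,q')$ is cyclic and both $x$ and $y$ end with the cube of its root.*

**Proof:** Assume $|q|\le|q'|$. Call a nonempty residue $r$, with label $A=rs$, *admissible* if

- $s\in G(A,B)$ for some label $B$, or
- $|s|<3\,\mathrm{per}(A)$ and $s=r'\cdot A$ for some residue $r'$.

By Lemmas 4 and 9 there are $O(m^4)$ admissible residues.

Let $Z$ consist of $q'$ and all words $rz$ such that $r$ is admissible and $z$ takes $(\lambda,r)$ or $(r,\lambda)$ to $(q,q')$. If $(q,q')$ is cyclic, we use only those $z$ that do not end with the cube of its root. By Lemma 3(2), $|Z|=O(m^4)$.

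Our tests are $q'$ and the sets $C(A,B)z$, where $z\in Z$, $A\in U$, and $B$ is the label with the same first letter as $z$. They form $O(m^7)$ packets.

Suppose that $x,y$ are not separated and do not fall under the exception. Call $z\in Z$ a *junction* if

- $x=x_0z$ and $y=y_0z$,
- the residues of $x_0,y_0$ are $\lambda$ and some $r\ne\lambda$, in either order, and
- $\bar r$ is both a residue and a prefix of $z$.

First, $q'$ is a junction. It is a test and a suffix of $y$, hence a suffix of $x$. Since $q\neq q'$, this forces $|q|<|q'|$. Now $y_0$ has residue $\lambda$, and the residue $r$ of $x_0$ satisfies $r\cdot q'=q$. Thus $r\ne\lambda$, and $\bar r$ is a prefix of $q'$, hence a residue.

Next, let $z$ be any junction. Put $s=\bar r$ and $A=rs$, and let $B$ be the label beginning with $s$. Then $s$ is an overlap of $(A,B)$, and $C(A,B)$ does not separate $x_0,y_0$. We apply Lemma 9.

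If its conclusion (2) holds, then $|z|\ge3|\rho|$. By Lemma 3(1), $(q,q')$ is cyclic and $z$ ends with the cube of its root. This is the excluded exception.

So conclusion (1) holds, and $r$ is a suffix of both $x_0$ and $y_0$. Remove it from both. The word that had residue $r$ now has residue $\lambda$. The other has a residue $r'$ with $r'\cdot r=\lambda$. Hence $r'\ne\lambda$, and $\overline{r'}$ is a prefix of $r$, so it is a residue. Moreover $r'\cdot A=\lambda\cdot s=s$, so $r$ is admissible. Thus $rz\in Z$, and $rz$ is a junction.

Every junction therefore yields a longer one, which is impossible. ■

**(5) Cyclic pairs, and the proof of Theorem 2**

To separate a cyclic pair we go back to the start of the periodic stretch and count periods. For a primitive factor $\rho$ of $w$, an arithmetic progression $D\subseteq[3,\nu]$ (possibly empty or a singleton), and a set $X$ of prefixes, let
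$$\mathrm{Lift}(\rho,D,X)=\{x\text{ a prefix of }w: e_\rho(x)\in D,\ \mathrm{stem}_\rho(x)\in X\}.$$
A *simple set* is a basic set, or a set $I\cap\mathrm{Lift}(\rho,D,X)$ with $I$ and $X$ basic. All simple sets can be listed in polynomial time.

LEMMA 11 *Let $q$ be a residue and $R$ a set of at most $5m$ other residues. The prefixes of $w$ with residue $q$ are covered by $O(m^{18})$ simple sets, none of which contains a prefix with residue in $R$.*

**Proof:** Consider the roots of the cyclic pairs $(q,q')$ with $q'\in R$. The *type* of a prefix is the longest such root whose cube is a suffix of it, if there is one.

By Lemma 10, $O(m^8)$ packets separate the prefixes with residue $q$ and no type from all prefixes with residue in $R$. By Lemma 8, $O(m^{16})$ basic sets cover the former as required.

The cubes of the roots divide the sorted list into $O(m)$ segments. Each is a basic set on which the type is constant. Fix such a segment $I$, of type $\rho$. By Lemma 5, the stems of its members with residue in $R\cup\{q\}$ have residues in a set $P$ of size $O(m)$. Fix $p\in P$, and put
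$$D=D_\rho(p,q)\cap[3,\nu],\qquad Y=\{\mathrm{stem}_\rho(y): y\in I,\ e_\rho(y)\in D,\ y\text{ has residue in }R\}.$$

**[Claim]** Each member of $Y$ has a residue $p'\ne p$. If $(p,p')$ is cyclic, that member does not end with the cube of its root.

Let $y=\mathrm{stem}_\rho(y)z$ be as in the definition of $Y$, with residue $q'\in R$. Then $(p,p')\cdot z=(q,q')$, so $p'\ne p$. Suppose $(p,p')$ has root $\sigma$ and the stem ends with $\sigma^3$. By Lemma 3(1), $z$ is a prefix of $\sigma^\omega$, and $(q,q')$ has a root $\tilde\sigma$ with $\sigma^3z=z\tilde\sigma^3$. Thus $y$ ends with $\tilde\sigma^3$, and the definition of type gives $|\sigma|\le|\rho|$.

The stem ends with the least conjugate $\theta$ of $\rho$, and $z$ begins with $\theta$. So $\sigma$ is both a suffix and a prefix of $\theta$. As $\theta$ is unbordered, $\sigma=\theta$. But a stem does not end with $\theta^3$. This proves the claim.

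By the claim and Lemmas 10 and 8, the prefixes with residue $p$ are covered by $O(m^{16})$ basic sets $X$ disjoint from $Y$. The sets $I\cap\mathrm{Lift}(\rho,D,X)$ contain no prefix with residue in $R$. They cover all members of $I$ that have residue $q$ and whose stem has residue $p$. There are $O(m^2)$ choices of $I$ and $p$. ■

**Proof of Theorem 2:** The *interior* of an occurrence $w=xty$ of a factor $t$ is the set of words $xt'$, where $t'$ is a nonempty proper prefix of $t$. The occurrence *straddles* if its interior contains a cut. Its *$i$-th point* is $xt'$ with $|t'|=i$.

Let $F(t,i,X)$ be the union of the interiors of the occurrences of $t$ whose $i$-th point lies in $X$. Let $\mathcal F(w)$ consist of these sets for all factors $t$, all $0<i<|t|$, and all $X$ that are simple sets or lifts of simple sets. This family is computable in polynomial time from $w$ alone.

For each label $t$ with $|t|\ge2$, we find $O(m^{19})$ such sets which together use every block $t$ and use no straddling occurrence. This will prove the theorem. Put $\pi=\mathrm{per}(t)$.

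*Suppose $|t|\le3\pi$.* Write $t=uv$ as in Lemma 4, and let $p$ be the residue at the $|u|$-th point of an occurrence. The occurrence is a block exactly when $p=u$. If it straddles, then $|p|<|u|$ or $|\bar p|<|v|$, so $p\in R_t\setminus\{u\}$. Use $F(t,|u|,X)$ for the sets $X$ given by Lemma 11 for $u$ and $R_t\setminus\{u\}$.

*Suppose $|t|>3\pi$.* Let $q$ be $t$ without its last letter, and let $\rho$ be the suffix of $q$ of length $\pi$. Then $\rho$ is primitive, and $q$ is a suffix of a power of $\rho$ that ends with $\rho^3$.

Let $x$ be the $|q|$-th point of an occurrence. Its residue is $q$ if the occurrence is a block, and a proper suffix of $q$ if it straddles. In both cases $\mathrm{stem}_\rho(x)$ has its residue in $P_\rho$, by Lemma 5. For each $p\in P_\rho$, take the sets $X$ given by Lemma 11 for $p$ and $P_\rho\setminus\{p\}$, and use
$$F\bigl(t,\ |q|,\ \mathrm{Lift}(\rho,\,D_\rho(p,q)\cap[3,\nu],\,X)\bigr).$$
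Every block $t$ is used. If a straddling occurrence were used, the stem of its point $x$ would have residue $p$. Then $x$ would have residue $q$, a contradiction. ■

## 3. Learning Strictly Deterministic Automata

### 3.1. The Learning Algorithm LW

Let $M$ be the target, $U$ its set of labels, and $S$ the set of positive counterexamples received so far. The algorithm LW uses weights on $\mathcal F(w)$ to guess additional cuts in the words of $\mathrm{cl}(S)$. It has two subprocedures.

**(1) REDUCE**

Let $T$ be a marked code. While some $t\in T$ has the form $t't''$ with $t'\ne\lambda$ and $t''\in T$, replace $t$ by $t'$. Call the result $\widehat T$.

It is a marked code with the same first letters as $T$, and $T\subseteq\widehat T^*$. None of its words is a suffix of another. LW guesses only words of $\widehat T^*$, because a wrong conjecture can then be blamed on at most $m$ guesses (Lemma 13).

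**(2) TEST**

For a marked code $H$ with $S\subseteq H^*$, build an SDA $M(H,S)$ in the manner of Yokomori's CONSTRUCT. Take an initial state and, for each word of $H$ used in parsing $S$, an edge with two fresh endpoints. For each $h_1\cdots h_j\in S$, where $h_i\in H$:

- merge the initial state with the source of $h_1$;
- merge the target of each $h_i$, $i<j$, with the source of $h_{i+1}$;
- make the target of $h_j$ final.

If $\lambda\in S$, make the initial state final.

```
Procedure TEST(H):
  repeat
    ask the equivalence query M(H,S);
    if it is correct, HALT the whole algorithm;
    if the counterexample is negative, return TOO-LARGE;
    add the counterexample to S;
    if it is not in H*, return TOO-SMALL
```

The algorithm runs in *phases*, each consisting of *rounds*. A phase begins by fixing $T_0=\mathrm{cl}(S)=\{t_1,\dots,t_j\}$ and $w=t_1\cdots t_j$.

A *candidate* is a nonempty prefix $x$ of some $t_i$. A member of $\mathcal F(w)$ *covers* $x$ if it contains $t_1\cdots t_{i-1}x$. Since $T_0\subseteq U^*$, this prefix of $w$ lies in $U^*$ exactly when $x$ does.

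Each member of $\mathcal F(w)$ has a weight. Put $K=|\mathcal F(w)|$. A candidate is *light* if the members covering it have total weight less than $K$, and *heavy* otherwise.

**[Learning algorithm LW]**

```
S := ∅;
repeat                                            /* a phase */
  compute T0, w and F(w); set every weight to 1;
  repeat                                          /* a round */
    T := cl(S);
    P := the light candidates that lie in REDUCE(T)*;
    H := cl(T ∪ P);
    if TEST(H) = TOO-LARGE then
      shrink P to an inclusion-minimal set with cl(T ∪ P) = H;
      double the weight of each member covering some element of P
    else
      T' := cl(S);
      if T' has a first letter that T0 lacks, end the phase;
      choose t in T' outside H*;
      if t is heavy, give weight 0 to each member covering t
```

In the last branch, $t$ exists because $S\not\subseteq H^*$. It is a candidate because $T_0\subseteq T'^*$ and the two codes have the same first letters.

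### 3.2. Correctness of LW

Let $\langle T\rangle$ be the subgroup generated by $T$ in the free group on $\Sigma$.

LEMMA 12 *A marked code $T$ is a free basis of $\langle T\rangle$, and $\widehat T^*=\langle T\rangle\cap\Sigma^*$.*

**Proof:** The steps of REDUCE are Nielsen transformations, so it suffices to treat $T=\widehat T$. Form a graph whose vertices are $\lambda$ and the proper suffixes of words of $T$. For a letter $a$, draw an $a$-edge from $av$ to $v$ if $av$ is a vertex, and from $\lambda$ to $v$ if $av\in T$.

The edges of the first kind form a spanning tree. The loops spelling the words of $T$ are therefore a basis of the fundamental group at $\lambda$.

No vertex has two outgoing edges with the same letter, since $T$ is marked. No vertex has two incoming edges with the same letter, since no word of $T$ is a suffix of another. For such a graph, the labeling embeds the fundamental group in the free group, and a reduced word lies in the image exactly when it labels a loop at the base vertex (Stallings, 1983). The words of $\Sigma^*$ labeling such loops are those of $T^*$. ■

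LEMMA 13 *Let $T$ be a marked code, let $P\subseteq\widehat T^*$ be finite, and let $H=\mathrm{cl}(T\cup P)$. If omitting any one element of $P$ changes $H$, then $|P|\le m$.*

**Proof:** Since $T\subseteq H^*\subseteq\widehat T^*$, the codes $T$ and $H$ have the same first letters and generate the same group. For $x\in P$, let $V=\mathrm{cl}(T\cup(P\setminus\{x\}))$. Then $T\subseteq V^*\subsetneq H^*$, so $\langle V\rangle=\langle H\rangle$.

Regard $H$ as an alphabet. By Lemma 12, $\langle H\rangle$ is the free group on it. Thus $V$ is a marked code over $H$ that generates the whole free group. By Lemma 12 over this alphabet, REDUCE transforms $V$ into $H$, and it takes at least one step. The code before the last step is
$$H_x=(H\setminus\{h\})\cup\{hh'\}$$
for some distinct $h,h'\in H$. We have $V\subseteq H_x^*$ and $h\notin H_x^*$.

The word of $T$ with the same first letter as $h$ has an $H$-factorization beginning with $hh'$. So $h$ determines $H_x$, and there are at most $m$ possibilities for $H_x$. If $H_x=H_y$ with $x\ne y$, then $T\cup P\subseteq H_x^*$. This gives $H\subseteq H_x^*$, a contradiction. ■

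Let $\mu(T)$ be the product of the lengths of the words of $\widehat T$.

LEMMA 14 *Let $T,T'$ be marked codes with the same first letters and $T\subseteq T'^*$. Then $\mu(T')\le\mu(T)$. If $T'\not\subseteq\widehat T^*$, then $\mu(T')\le\mu(T)/2$.*

**Proof:** Let $b_a$ and $b'_a$ be the words of $\widehat T$ and $\widehat{T'}$ beginning with $a$. By Lemma 12, each $b_a$ factorizes over $\widehat{T'}$. So $b'_a$ is a prefix of $b_a$, which gives the first assertion.

If $T'\not\subseteq\widehat T^*$, then $b_a\ne b'_a$ for some $a$. Choose such an $a$ with $|b'_a|$ least. The last factor $b'_c$ of $b_a$ is a proper suffix of $b_a$, so it is not in $\widehat T$. Hence $b_c\ne b'_c$, and
$$|b_a|\ge|b'_a|+|b'_c|\ge2|b'_a|.\qquad■$$

LEMMA 15 *TEST$(H)$ asks $O(m)$ queries. If it returns TOO-LARGE, then $H\not\subseteq U^*$.*

**Proof:** Each repetition adds an edge, merges two states, or makes a state final. Each of these can happen $O(m)$ times.

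Suppose $H\subseteq U^*$. Each word of $H$ used in parsing $S$ spells part of an accepting path of $M$. This part is the same wherever the word is used, since each label of $M$ is on one edge. Map the corresponding edge of $M(H,S)$ to that path, and the initial state to that of $M$. As $S\subseteq L(M)$, this map respects all merges and final states. So $L(M(H,S))\subseteq L(M)$, and no negative counterexample exists. ■

LW halts only on a correct conjecture. That it does halt follows from the bounds below.

### 3.3. Time Analysis of LW

**[1] A Bound on the Number of Queries**

Each completed phase adds a first letter to $\mathrm{cl}(S)$, so there are at most $m+1$ phases. Fix one. We have $|w|\le m\ell$, and so $\log K=O(\log(m\ell))$.

By Theorem 2, some $k=O(m^{20})$ members of $\mathcal F(w)$ cover exactly the candidates outside $U^*$. Call them *relevant*. Their weights are never set to zero, because the word $t$ chosen by LW lies in $\mathrm{cl}(S)\subseteq U^*$. Apart from the last round of the phase, there are three kinds of rounds.

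1. *TEST returns TOO-LARGE.* By Lemma 15, $H\not\subseteq U^*$. Since $T\subseteq U^*$, some element of the shrunken set $P$ is outside $U^*$. A relevant member covering it has weight less than $K$, and this weight is doubled. So there are at most $k(1+\log K)$ such rounds. By Lemma 13, each increases the total weight by less than $mK$.

2. *TEST returns TOO-SMALL and $t$ is heavy.* The total weight falls by at least $K$. It starts at $K$, so there are at most $1+mk(1+\log K)$ such rounds.

3. *TEST returns TOO-SMALL and $t$ is light.* Since $t\notin H^*$, we have $t\notin P$, and hence $t\notin\widehat T^*$. By Lemma 14, $\mu(\mathrm{cl}(S))$ is at least halved. It starts at most at $\ell^m$ and never increases during the phase. So there are at most $m\log\ell$ such rounds.

Thus the length of a phase is bounded in terms of the data present at its start, and LW halts. Each round asks $O(m)$ queries, for a total of $O(m^3k\log(m\ell))$.

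**[2] Time for Updating Conjectures**

The family $\mathcal F(w)$ is computed once per phase, in polynomial time. There are at most $m\ell$ candidates, and the weights are integers less than $2K$. The set $P$ is shrunk by trying to delete each element once. The set $S$ gains at most one word per query. Hence every round takes time polynomial in $m$ and $\ell$.

We have proved the main theorem.

THEOREM 16 *The algorithm LW learns every SDA over $m$ letters with $O(m^{23}\log(m\ell))$ proper equivalence queries, in time polynomial jointly in $m$ and $\ell$.*

Given a presentation of positive and negative data, we can answer a query with any stored example that contradicts it. If there is none, we keep the query as the current conjecture. Each implicit error of prediction, that is, each new example misclassified by the current conjecture, then uses up a query.

COROLLARY 17 *SDAs are learnable in the limit from positive and negative data, with consistent SDA conjectures, polynomial update time, and $O(m^{23}\log(m\ell))$ implicit errors of prediction, where $\ell$ bounds the lengths of the examples seen so far.*

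### 3.4. Prediction Independent of the Lengths of Examples

In on-line prediction, the learner receives a word, predicts whether it is in $L(M)$, and is told the answer. Its predictions need not come from an SDA, so Theorem 1(3) does not apply.

THEOREM 18 *There is an on-line algorithm that makes $O(m^{24}\log(mn))$ errors on any SDA of size at most $n$, where $n\ge2$. It is not given $n$. Its time per prediction is polynomial in $m$ and the length of the longest word seen.*

**Proof:** We send short words to LW. Long words give us time for an exhaustive vote.

For a bound $N$, an *expert* consists of a length function $f:\Sigma\to[1,N]$ and an automaton on the states $0,\dots,2m$, with initial state $0$ and at most one edge for each letter. There are at most $Q_N=(80m^2N)^m$ experts.

An expert divides a word from left to right, giving length $f(a)$ to a piece that begins with $a$. From positive examples it stores the first complete piece it sees for each letter. It accepts a word if the division comes out exactly, every piece equals a stored piece, and its automaton accepts the sequence of first letters.

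If $N\ge n$, some expert has the lengths and the graph of $M$. That expert errs only when it stores a new label, hence at most $m$ times. The weighted majority algorithm, which halves the weights of wrong experts, makes at most $3(j+\log Q)$ errors when one of $Q$ experts makes at most $j$ (Littlestone & Warmuth, 1994).

Start with $N=2$. Predict words shorter than $Q_N$ by the current query of LW, and return each error to LW as a counterexample. Predict all other words by weighted majority, which takes time polynomial in their length. When the vote has made more than $3(m+\log Q_N)$ errors, square $N$ and restart the vote, leaving LW as it is.

We always have $N\le n^2$. So LW receives only counterexamples with $\log\ell=O(m\log(mn))$, and it makes $O(m^{24}\log(mn))$ errors by Theorem 16. The votes make $O(m\log n+m\log(2m)\log\log(2n))$ errors in total, which is within the same bound. ■

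## 4. Conclusions

The linear dependence on $\ell$ in Yokomori's error bound is forced by the subset requirement. Once that requirement is dropped and negative counterexamples are available, the optimal dependence is logarithmic. It is attained by a proper learner whose running time is polynomial over a growing alphabet. For prediction, $\log\ell$ can be replaced by $\log n$. For proper learning it cannot, already over one letter.

The exponent of $m$ and the degree of the running time are both large, and we do not propose LW for practical use. For a small alphabet one may replace $\mathcal F(w)$ by the sets of non-cuts of all marked factorizations of $w$, of which there are at most $|w|^m$. The same analysis with $k=1$ then gives $O(m^4\log(m\ell))$ queries, in time exponential in $m$. It remains open whether the lower bound of order $m\log\ell$ can be attained in polynomial time.

## References

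Angluin, D. (1988). Queries and concept learning. *Machine Learning,* 2:319–342.

Balcázar, J. L., Castro, J., Guijarro, D., & Simon, H.-U. (2002). The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science,* 288:197–215.

Chen, Z. & Maass, W. (1994). On-line learning of rectangles and unions of rectangles. *Machine Learning,* 17:201–223.

Halava, V., Hirvensalo, M., & de Wolf, R. (2001). Marked PCP is decidable. *Theoretical Computer Science,* 255:193–204.

Hanneke, S., Livni, R., & Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Proceedings of the 34th Conference on Learning Theory.* arXiv:2102.01646.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning,* 2:285–318.

Littlestone, N. & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation,* 108:212–261.

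Lothaire, M. (1983). *Combinatorics on Words.* Addison-Wesley, Reading, MA.

Maass, W. & Warmuth, M. K. (1998). Efficient learning with virtual threshold gates. *Information and Computation,* 141:66–83.

Stallings, J. R. (1983). Topology of finite graphs. *Inventiones Mathematicae,* 71:551–565.

Tanida, N. & Yokomori, T. (1992). Polynomial-time identification of strictly regular languages in the limit. *IEICE Transactions on Information and Systems,* E75-D:125–132.

Yokomori, T. (1995). On polynomial-time learnability in the limit of strictly deterministic automata. *Machine Learning,* 19:153–179.
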